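# Predictable Cascade Sizes Force Predictable Spheres of Influence in Symmetric Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If we can tell how many nodes a cascade will reach, can we tell which ones? The *sphere of influence* of a node is the set with the largest expected Jaccard similarity to its random cascade. We call that similarity the *predictability* of the node, and compare it with the probability of guessing just the size of the cascade within a factor of two.

For a single node, or on average over a directed network, the size may be almost certain while the predictability is polynomially small. We prove that this cannot happen on average when the influence probabilities are symmetric. The two averages are then polynomially equivalent, with constants independent of the network, and their distances from 1 agree up to a constant factor.

It follows that in every symmetric network on $n$ nodes, 99% of the nodes have predictability at least $1/\mathrm{polylog}\,n$. The worst possible average is $(\log n)^{-\Theta(1)}$ for symmetric networks and $n^{-\Theta(1)}$ for directed ones.

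**Keywords:** sphere of influence; typical cascade; predictability; bond percolation

## 1. INTRODUCTION

A standing objection to viral marketing is that cascades are too erratic to plan around. Watts and Dodds [18] questioned the reliance on a few influential individuals, and empirical work has examined how far even the size of a cascade can be forecast [5, 16]. Forecasting its members looks much harder: there are only about $\log_2 n$ sizes up to a factor of two, but exponentially many dissimilar sets.

**Spheres of influence.** Mehmood, Bonchi and García-Soriano [17] made the second task precise. They defined the sphere of influence of a node as the set minimizing the expected Jaccard distance to its cascade, and took this minimum cost as a measure of stability. On most of their datasets the average cost was near 0.2. Their theory explains how to compute a sphere, but does not say when a good one exists.

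**Problem studied.** We ask how unpredictable the ordinary nodes of a network can be, and whether anything other than an uncertain size can make them so. A simple example suggests a pessimistic answer.

**Example 1.** *Join a node $s$ to $m^2$ leaves, each with probability $1/m$. Its cascade almost always has about $m$ nodes. These form a random subset of the leaves, and no fixed set has expected similarity above $2/m$ to the cascade.*

In a directed network almost every node can behave like $s$, because many sources can share the same leaves. If the edges work in both directions, the shared leaves merge those cascades. We show that no other symmetric construction succeeds either.

**Paper contributions.** Let $\bar\pi$ be the average predictability of the nodes. Let $\bar\kappa$ be the average probability of guessing a node's cascade size within a factor of two.

- Every symmetric network satisfies
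$$(\bar\kappa/600)^{41}\le\bar\pi\le4\bar\kappa .$$
Nothing is assumed about degrees, geometry or edge probabilities, and different nodes may have cascades of very different sizes.
- Consequently, almost every node of a symmetric network has inverse polylogarithmic predictability. The only general lower bound we know of otherwise is the elementary $n^{-1/2}$. We also construct symmetric networks with $\bar\pi=O(1/\log n)$.
- At the stable end the equivalence is linear:
$$\tfrac14(1-\bar\kappa)\le1-\bar\pi\le40(1-\bar\kappa).$$
Thus cascade sizes alone determine the average cost of [17] up to a constant factor.
- Symmetry is needed. Some directed networks have $\bar\kappa\to1$ and $\bar\pi\le3n^{-1/3}$.

**Roadmap.** Section 2 gives the definitions and the extremal examples. Section 3 proves the polynomial equivalence and Section 4 the linear one. Section 5 discusses related work and Section 6 lists what remains open. Two lemmas are proved in Appendix A.

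## 2. THE PREDICTABILITY PROBLEM

### 2.1 Preliminaries

A *network* is a directed graph on a set $V$ of $n$ nodes, in which each arc $(u,v)$ is present independently with probability $p(u,v)$. The *cascade* $C_s$ is the set of nodes reachable from $s$, including $s$. This is the Independent Cascade model [13].

The network is *symmetric* if $p(u,v)=p(v,u)$ for all pairs. A search from $s$ tests each pair in at most one direction. So $C_s$ has the law of the connected component, or *cluster*, of $s$ when each undirected edge $\{u,v\}$ is open independently with probability $p(u,v)$. For symmetric networks we always use this representation, and write $u\leftrightarrow v$ if $u$ and $v$ share a cluster.

Besides elementary probability and Itô's formula, we use one published result. The *edge cluster* of a set of nodes is the set of open edges reachable from it.

**BHK inequality** (van den Berg, Häggström and Kahn [2, Theorems 1.5 and 2.1]). *Let $S_1,S_2$ be disjoint sets of nodes of a symmetric network. Conditionally on $S_1\nleftrightarrow S_2$, any two increasing functions of the edge cluster of $S_1$ have nonnegative covariance. Under the same conditioning, an increasing function of the edge cluster of $S_1$ and one of the edge cluster of $S_2$ have nonpositive covariance.*

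### 2.2 Problem statement

Write $J(X,C)=|X\cap C|/|X\cup C|$ and define
$$\pi(s)=\max_{X\subseteq V}\mathbb E\,J(X,C_s),\qquad \kappa(s)=\max_{k>0}\Pr[k\le|C_s|<2k].$$
A maximizing $X$ is a sphere of influence of $s$, and its cost is $1-\pi(s)$. The maximizing $k$ may be taken to be an integer. Bars denote averages over $s\in V$.

**Problem 1.** *How small can $\bar\pi$ be in terms of $n$, and in terms of $\bar\kappa$?*

Four bounds hold for every node of every network:
$$\pi(s)\ge\frac1{\sqrt n},\qquad \kappa(s)\ge\frac1{\log_2(2n)},\qquad \pi(s)\le4\kappa(s),\qquad 1-\kappa(s)\le4(1-\pi(s)).\tag{1}$$
For the first, the candidates $\{s\}$ and $V$ score at least $1/\mathbb E|C_s|$ and $\mathbb E|C_s|/n$. For the second, at most $\log_2(2n)$ dyadic windows $[2^j,2^{j+1})$ cover all sizes.

The last two use $J(X,C)\le\min(|X|/|C|,|C|/|X|)$ for an optimal $X$. Summing this over the windows $[2^j|X|,2^{j+1}|X|)$, $j\in\mathbb Z$, gives the third. The fourth holds because $J(X,C)<3/4$ whenever $|C|\notin[|X|/\sqrt2,\sqrt2|X|)$.

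### 2.3 Limits for Problem 1

**Theorem 1.**

*(a) For $n=m^3$ there is a directed network with $\bar\kappa\ge1-16/m$ and $\bar\pi\le3/m$.*

*(b) For $n=2^{L+1}-1$ there is a symmetric network with $\bar\pi=O(1/L)$.*

*Proof.* (a) Take $m^2$ sinks, and give every other node $s$ an arc of probability $1/m$ to each sink. Then $|C_s|-1$ is binomial with mean $m$, so $\mathbb E[1/|C_s|]\le1/m$. Chebyshev's inequality with deviation $m/4$ gives $\kappa(s)\ge1-16/m$. For nonempty $X$,
$$\mathbb E\,J(X,C_s)\le\mathbb E\frac1{|C_s|}+\frac{\mathbb E|(X\cap C_s)\setminus\{s\}|}{|X|}\le\frac2m .$$
This also verifies Example 1. The sinks have $\kappa=\pi=1$ and form a fraction $1/m$ of the nodes.

(b) Take the complete binary tree with leaves at height 0 and root at height $L$. An edge between heights $j$ and $j+1$ has probability $(L-j)/(L-j+1)\ge1/2$. With $q_j=(L+1-j)/(L+1)$, an upward path from height $i$ to height $j$ is open with probability $q_j/q_i$.

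Put $m_j=2^jq_j$. Then $m_0=1$, $m_{j+1}\ge\frac43m_j$ for $j\le L-2$, and $m_L=m_{L-1}$. Hence $\sum_{i\le j}m_i\le5m_j$ and $\sum_i1/m_i\le5$.

A node at height $j$ is connected on average to $\sum_{i\le j}m_j/m_i\le5m_j$ nodes of its subtree. The number $Z$ of leaves among them has $\mathbb EZ=m_j$. Grouping pairs of leaves by their lowest common ancestor gives $\mathbb EZ^2\le m_j\sum_{i\le j}m_i\le5m_j^2$. By the Paley–Zygmund inequality, $\Pr[Z\ge m_j/2]\ge1/20$.

Fix $s$ at height $i$. The greatest height reached by $C_s$ is uniform on $\{i,\dots,L\}$. Let $N_j$ be the size that $C_s$ would have if this height were $j$. The $N_j$ depend only on edges off the path from $s$ to the root, so they are independent of that height. The increments $N_{j+1}-N_j$ are independent. Each has mean at most $6m_j$, and is at least $m_j/2$ with probability at least $1/40$. In particular $\mathbb EN_j\le35m_j$.

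Now consider $\sum_j\Pr[k\le N_j<2k]$. By Markov's inequality, the indices with $m_j<4k$ contribute at most $700$. The remaining indices contribute at most $\sum_{r\ge0}(39/40)^r=40$. Therefore $\kappa(s)\le740/(L+1-i)$. At most a fraction $2^{-i}$ of the nodes have height $i$, so $\bar\pi\le4\bar\kappa=O(1/L)$. □

## 3. FROM SIZES TO SETS

The main result says that few nodes can combine a predictable size with an unpredictable set.

**Theorem 2.** *In every symmetric network and for every $\varepsilon\in(0,1]$,*
$$\sum_{s:\ \pi(s)<(\varepsilon/300)^{40}}\kappa(s)\ \le\ \varepsilon n .$$
*In particular $\bar\pi\ge(\bar\kappa/600)^{41}$. Moreover, for every $\beta\in(0,1]$, all but at most $\beta n$ nodes satisfy*
$$\pi(s)\ge\left(\frac{\beta}{300\log_2(2n)}\right)^{40}.$$

The idea is to attach an extra node, the *ghost*, to each node with probability about $1/k$. A node whose cluster often has size about $k$ then has a fair chance of reaching the ghost. If such nodes have unpredictable clusters, a typical pair of them rarely shares a cluster of that size. This makes their chances of reaching the ghost nearly independent (Lemma 1).

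We then reveal one cluster gradually. These chances, and their near independence, survive until the nodes start to look like members of that cluster (Lemma 2). A cluster that collects many such nodes should therefore almost always meet the ghost (Lemma 3). Yet a cluster of size below $2k$ misses the ghost with constant probability.

### 3.1 A three-node inequality

Fix distinct nodes $u,g$ of a symmetric network. For nodes $v,v'$ and a set of nodes $I$, define
$$\begin{aligned}
h&=\Pr[u\nleftrightarrow g], & x_I&=\Pr[u\nleftrightarrow g,\ u\leftrightarrow v\text{ for all }v\in I],\\
U_v&=\Pr[v\nleftrightarrow\{u,g\}], & z_v&=\Pr[u\nleftrightarrow g,\ v\leftrightarrow g],\\
M_{vv'}&=\Pr[v\leftrightarrow v',\ v\nleftrightarrow\{u,g\}], & \Delta_v&=\Pr[u\nleftrightarrow g,\ v\nleftrightarrow\{u,g\}]-hU_v .
\end{aligned}$$
We abbreviate $x_{\{v\}}$ to $x_v$ and $x_{\{v,v'\}}$ to $x_{vv'}$. The BHK inequality gives
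$$x_vx_{v'}\le h\,x_{vv'}\le x_{vv'}.\tag{2}$$

**Lemma 1.** *For distinct nodes $u,v,g$ of any symmetric network, $x_vz_v\le\Delta_v\le\sqrt{x_v}$.*

We need two consequences. Splitting the event $u\nleftrightarrow g$ according to the cluster of $v$ gives $h=x_v+z_v+hU_v+\Delta_v$. Hence
$$z_v\ge h(1-U_v)-2\sqrt{x_v}.\tag{3}$$
Also, the events $u\nleftrightarrow g$ and $v\nleftrightarrow g$ have covariance $\Delta_v+x_v(1-h)\le2\sqrt{x_v}$. Apply this to the triple $v,v',g$ after joining $u$ to $g$ by an edge of probability 1. For $v,v'\notin\{u,g\}$ we obtain
$$\operatorname{Cov}\big(\mathbf 1[v\nleftrightarrow\{u,g\}],\ \mathbf 1[v'\nleftrightarrow\{u,g\}]\big)\le2\sqrt{M_{vv'}}.\tag{4}$$
When $v=v'$, inequality (4) is immediate because $M_{vv}=U_v$.

### 3.2 Revealing a cluster continuously

We let the edge probabilities evolve in time. Let $K$ be the set of nodes joined to $u$ by edges whose current probability is 1. While $g\notin K$ and some edge leaving $K$ has positive probability, choose the first such edge in a fixed order. Let its probability follow a standard Brownian motion until it hits 0 or 1, and then update $K$.

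When this process ends, freeze all probabilities and draw the graph from them. Values at time $\infty$ are the frozen values.

The probability of any event is affine in each edge probability. Evaluated at the current probabilities, it is therefore a bounded continuous martingale, and it equals the conditional probability of that event for the graph finally drawn. In particular, that graph has the original law.

We write $h(t)$, $x_I(t)$ and so on for the current values. Lemma 1 and inequalities (2)–(4) hold at all times. At the end, $h$ and every $x_I$ belong to $\{0,1\}$.

Let $\partial$ denote the derivative with respect to the probability currently moving. Before the process ends we have $h>0$, and we put
$$\zeta=-\partial h/h,\qquad H(t)=\int_0^t\zeta^2 .$$
After the end, $\zeta$ and all derivatives are taken to be zero. Given $\eta\in(0,1]$, set
$$\gamma=\eta^4/1024,\qquad\Lambda=8\ln(4/\eta),$$
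and define the stopping times
$$T=\inf\{t:\ h(t)\le\eta/4\ \text{ or }\ H(t)\ge\Lambda\},\qquad\sigma_v=\inf\{t:\ x_v(t)\ge\gamma\}.$$

**Lemma 2.** *Suppose $h(0)\ge\eta$.*

*(a) $\Pr[u\nleftrightarrow g,\ T<\infty]\le\eta/2$.*

*(b) For all $I,v,v'$, the process $x_I\sqrt{M_{vv'}}\,e^{-H/2}$ stopped at $T$ is a supermartingale.*

*(c) If $x_v(0)<\gamma$, then*
$$\mathbb E\big[x_v(\sigma_v);\ \sigma_v<T,\ U_v(\sigma_v)>U_v(0)+\eta/2\big]\le\eta^2x_v(0)/8 .$$

### 3.3 Cascades of one size

Given a symmetric network on $V$ and $k\ge1$, add a ghost $g$ joined to each node with probability $1-e^{-1/k}$. The symbols $C_v$ and $\pi(v)$ still refer to the original network. Given $C_v$, the event $v\nleftrightarrow g$ has probability $e^{-|C_v|/k}$, and on this event the ghost does not change the cluster of $v$.

**Lemma 3.** *Let $\eta\in(0,1]$ and $u\in A\subseteq V$. Suppose that $\Pr[v\leftrightarrow g]\ge\eta$ for all $v\in A$, and that*
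$$\Pr\big[u\nleftrightarrow g,\ |C_u\cap A|\ge\eta k\big]\ge\eta .$$
*Then some $v\in A$ has $\pi(v)\ge(\eta/5)^{40}$.*

*Proof.* Suppose that $\delta=\max_{v\in A}\pi(v)<(\eta/5)^{40}$. Since $|X\cap C|\le J(X,C)(|X|+|C|)$, every $v\in A$ and every fixed $X\subseteq V$ satisfy
$$\sum_{v'\in X}\Pr[v'\in C_v,\ v\nleftrightarrow g]=\mathbb E\big[|X\cap C_v|e^{-|C_v|/k}\big]\le\delta(|X|+k).\tag{5}$$
We also have $\sum_{v\in V}x_v(0)=\mathbb E[|C_u|e^{-|C_u|/k}]\le k$.

Let $A_0=\{v\in A:x_v(0)<\gamma\}$. This set excludes $u$, because $x_u(0)=h(0)\ge\eta$. Since $|A\setminus A_0|\le k/\gamma$, inequality (5) for the node $u$ gives
$$\sum_{v\in A\setminus A_0}x_v(0)\le2\delta k/\gamma\le\eta^2k/8.\tag{6}$$

Run the process of Section 3.2 and define
$$Y=\sum_{v\in A_0}Y_v,\qquad Y_v=\mathbf 1[\sigma_v<T]\,\big(\mathbf 1[v\nleftrightarrow\{u,g\}]-U_v(\sigma_v)\big).$$
We show that the correlation of $Y$ with the event $u\nleftrightarrow g$ is too large for its second moment.

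*The correlation is large.* Conditioning at time $\sigma_v$ and using Lemma 1,
$$\mathbb E[Y_v;\ u\nleftrightarrow g]=\mathbb E[\Delta_v(\sigma_v);\ \sigma_v<T]\ge\mathbb E[x_v(\sigma_v)z_v(\sigma_v);\ \sigma_v<T].$$
Let $G_v$ be the event that $\sigma_v<T$ and $U_v(\sigma_v)\le U_v(0)+\eta/2$. By hypothesis $1-U_v(0)\ge\eta$. So on $G_v$, inequality (3) gives
$$z_v(\sigma_v)\ge\frac\eta4\cdot\frac\eta2-2\sqrt\gamma=\frac{\eta^2}{16}.$$

If $v\in C_u$ and $u\nleftrightarrow g$, then $x_v$ ends at 1, so $\sigma_v<\infty$. Hence
$$\mathbb E[x_v(\sigma_v);\ \sigma_v<T]=\Pr[v\in C_u,\ u\nleftrightarrow g,\ \sigma_v<T]\ge\Pr[v\in C_u,\ u\nleftrightarrow g,\ T=\infty].$$
By the hypothesis and Lemma 2(a), the last probabilities sum to at least $\eta k\cdot\eta/2$ over $v\in A$. Restricting to $A_0$ loses at most $\eta^2k/8$, by (6). Restricting to the events $G_v$ loses at most another $\eta^2k/8$, by Lemma 2(c). Thus $\sum_{v\in A_0}\mathbb E[x_v(\sigma_v);G_v]\ge\eta^2k/4$, and
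$$\mathbb E[Y;\ u\nleftrightarrow g]\ge\eta^4k/64.\tag{7}$$

*The second moment is small.* On the event $\sigma_v\le\sigma_{v'}<T$, condition at time $\sigma_{v'}$. Then $Y_{v'}$ has mean zero and $U_v(\sigma_v)$ is already known. So the conditional mean of $Y_vY_{v'}$ is the covariance in (4) at that time. Considering both orders of the stopping times gives
$$\mathbb EY^2\le4\sum_{v,v'\in A_0}a_{vv'},\qquad a_{vv'}=\mathbb E\big[\sqrt{M_{vv'}(\sigma_{v'})};\ \sigma_v\le\sigma_{v'}<T\big].$$

Fix $v,v'$, and let $F_I$ be the nonnegative supermartingale of Lemma 2(b). Then
$$\begin{aligned}
a_{vv'}&\le e^{\Lambda/2}\gamma^{-1}\,\mathbb E[F_{\{v'\}}(\sigma_{v'});\ \sigma_v\le\sigma_{v'}<T]\\
&\le e^{\Lambda/2}\gamma^{-1}\,\mathbb E[F_{\{v'\}}(\sigma_v);\ \sigma_v<T]\\
&\le e^{\Lambda/2}\gamma^{-2}\,\mathbb E[F_{\{v,v'\}}(\sigma_v);\ \sigma_v<T]\\
&\le e^{\Lambda/2}\gamma^{-2}\,x_{vv'}(0)\sqrt{M_{vv'}(0)}.
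\end{aligned}$$
The first line uses $x_{v'}(\sigma_{v'})=\gamma$ and $H\le\Lambda$. The third uses $x_v(\sigma_v)=\gamma$ and (2). The other two are optional stopping.

By (5) and Cauchy–Schwarz, $\sum_{v'\in X}\sqrt{M_{vv'}(0)}\le\sqrt\delta\,(|X|+k)$ for every $v\in A$ and every $X\subseteq V$. Therefore
$$\begin{aligned}
\sum_{v,v'\in A}x_{vv'}(0)\sqrt{M_{vv'}(0)}&=\mathbb E\Big[e^{-|C_u|/k}\sum_{v,v'\in C_u\cap A}\sqrt{M_{vv'}(0)}\Big]\\
&\le\sqrt\delta\;\mathbb E\big[|C_u|(|C_u|+k)e^{-|C_u|/k}\big]\le\sqrt\delta\,k^2,
\end{aligned}$$
because $y(y+1)e^{-y}\le1$ for $y\ge0$. Substituting the values of $\Lambda$ and $\gamma$,
$$\mathbb EY^2\le2^{30}\eta^{-12}\sqrt\delta\,k^2 .$$
But (7) implies $\mathbb EY^2\ge2^{-12}\eta^8k^2$. Hence $\delta\ge2^{-84}\eta^{40}>(\eta/5)^{40}$, a contradiction. □

### 3.4 Proof of Theorem 2

Suppose the sum exceeds $\varepsilon n$. Let $B$ be the set of nodes with $\pi(v)<(\varepsilon/300)^{40}$ and $\kappa(v)\ge\varepsilon/2$. Then $\sum_{v\in B}\kappa(v)>\varepsilon n/2$.

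Two dyadic windows cover any window $[k,2k)$. So each $v\in B$ has a power of two $k_v$ with
$$\Pr[k_v\le|C_v|<2k_v]\ge\kappa(v)/2\ge\varepsilon/4 .$$
Call $v\in B$ *marked* when this event occurs. The expected number of marked nodes exceeds $\varepsilon n/4$.

Call a cluster *rich* if at least a fraction $\varepsilon/8$ of its nodes are marked. Clusters are disjoint, so at most $\varepsilon n/8$ marked nodes lie outside rich clusters. Hence some $u\in B$ is marked and lies in a rich cluster with probability at least $\varepsilon/8$.

Put $k=k_u$ and $A=\{v\in B:k_v=k\}$, and add the ghost. Dyadic windows are disjoint, so whenever $u$ is marked, all marked nodes of $C_u$ belong to $A$. It follows that
$$\Pr\big[u\nleftrightarrow g,\ |C_u\cap A|\ge\varepsilon k/8\big]\ge e^{-2}\varepsilon/8\ge\varepsilon/60 .$$
Every $v\in A$ has $\Pr[v\leftrightarrow g]\ge(1-e^{-1})\varepsilon/4\ge\varepsilon/60$. Lemma 3 with $\eta=\varepsilon/60$ now gives a node of $B$ with $\pi(v)\ge(\varepsilon/300)^{40}$. This contradiction proves the first statement.

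Taking $\varepsilon=\bar\kappa/2$ shows that at least $\bar\kappa n/2$ nodes have $\pi(s)\ge(\bar\kappa/600)^{40}$, which gives the bound on $\bar\pi$. For the last statement, take $\varepsilon=\beta/\log_2(2n)$ and use the lower bound on $\kappa(s)$ in (1). □

## 4. HIGHLY STABLE NETWORKS

Theorem 2 does not force $\bar\pi$ towards 1 when $\bar\kappa$ is close to 1. A shorter argument does so, at the optimal linear rate.

Suppose all clusters had the same size. Then $|C_u\cup C_v|$ would be smaller when $u\leftrightarrow v$ than when $u\nleftrightarrow v$. Both the union and the connection are increasing in the edges, so they cannot be negatively correlated. The connection would therefore have to be deterministic.

**Theorem 3.** *Every symmetric network satisfies $1-\bar\pi\le40(1-\bar\kappa)$.*

*Proof.* Let $k_v$ attain $\kappa(v)$, and say that $v$ is *on target* if $k_v\le|C_v|<2k_v$. With $\varepsilon=1-\bar\kappa$, the expected number of nodes off target is $\varepsilon n$.

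Draw a second, independent graph with clusters $C'_v$, and use $C'_u$ as a candidate sphere for $u$. Since $1-J(C',C)\le|C\setminus C'|/|C|+|C'\setminus C|/|C'|$,
$$n(1-\bar\pi)\le2\,\mathbb E\sum_{u,v}\frac{\mathbf 1[v\in C_u]}{|C_u|}\,\mathbf 1[v\notin C'_u].\tag{8}$$
The matrix with entries $\mathbf 1[v\in C_u]/|C_u|$ has all row and column sums equal to 1. So the pairs in which $u$ or $v$ is off target, in either graph, contribute at most $4\varepsilon n$ to the expectation in (8).

Fix $u\ne v$. Let $\mathcal E_1$ be the event that both are on target and $u\leftrightarrow v$. Let $\mathcal E_2$ be the event that both are on target and $u\nleftrightarrow v$. The remaining contribution of the pair is
$$b_{uv}=\mathbb E\big[1/|C_u|;\ \mathcal E_1\big]\Pr[\mathcal E_2].$$
This is symmetric in $u$ and $v$, so assume $k_u\le k_v$. Put $r=2k_u$ and $N=|C_u\cup C_v|$. If $b_{uv}>0$, then $k_v<r$. Hence $r/2\le N<r$ on $\mathcal E_1$, and $r\le N<3r$ on $\mathcal E_2$.

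Define $\mu(\mathcal E)=\mathbb E[e^{-N/(4r)};\mathcal E]$. After normalization, $\mu$ is the law conditioned on $\{u,v\}\nleftrightarrow g$, for a ghost attached with probability $1-e^{-1/(4r)}$. The events $u\leftrightarrow v$ and $N\ge r$ are increasing in the edge cluster of $\{u,v\}$. The BHK inequality gives
$$\begin{aligned}
\mu(u\leftrightarrow v,N<r)\,\mu(u\nleftrightarrow v,N\ge r)&\le\mu(u\leftrightarrow v,N\ge r)\,\mu(u\nleftrightarrow v,N<r)\\
&\le\mu(u\leftrightarrow v,N\ge r).
\end{aligned}$$
The left side is at least $e^{-1}\Pr[\mathcal E_1]\Pr[\mathcal E_2]$. Using $Ne^{-N/(4r)}\le4r/e$, we get
$$b_{uv}\le\frac{2e}r\,\mu(u\leftrightarrow v,N\ge r)\le8\,\mathbb E\big[1/|C_u|;\ v\in C_u,\ u\text{ or }v\text{ is off target}\big].$$
The row and column sums now give $\sum_{u\ne v}b_{uv}\le16\varepsilon n$. So the right side of (8) is at most $2(4+16)\varepsilon n$. □

The window cannot be widened, even to the closed interval $[k,2k]$. In a perfect matching with edge probability $1/2$, every cascade has size in $[1,2]$, yet $\bar\pi=3/4$.

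## 5. RELATED WORK

Spheres of influence and their cost are due to Mehmood et al. [17]. Work on the underlying Jaccard median concerns how closely the optimum can be approached: Chierichetti et al. [6] give an approximation scheme, and Carmel and Krauthgamer [4] obtain dimension-independent guarantees for uniform sampling. Our results concern the value of that optimum. We know of no earlier comparison between it and the distribution of cascade sizes, beyond the easy direction in (1).

The closest question has been studied in network science. Bianconi [3] and Kitsak et al. [14] compute the overlap between giant components in independent realizations, for locally tree-like and random networks. Such components have linear size, so the candidate $V$ already has constant similarity to them. The content of Theorem 2 lies at intermediate sizes and in arbitrary graphs.

Among percolation inequalities valid on every graph, we rely on [2]. The lower bound in Lemma 1 is a rearrangement of an inequality conjectured by Aas and proved by Gladkov [8]; we include a proof because it takes one line in our setting. Gladkov and Zimin [11, Conjecture 6.3] conjectured that the upper bound holds in qualitative form, that is, $\Delta_v\to0$ uniformly as $x_v\to0$. Gladkov [9, Theorem 1.3] proved a special case, in which a second probability is also small. The upper bound in Lemma 1 implies the conjecture, although we use it only as a tool.

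The gluing inequality conjectured by Kozma and Nitzan [15] was recently proved by OpenAI; see the exposition by Gouéré [10]. It also concerns a cluster inheriting connections from its members, but we do not use it.

Our techniques have clear precedents. Ghost nodes are standard in percolation. Second moments of exploration martingales drive the uniqueness argument of Aizenman, Kesten and Newman [1] and Hutchcroft's two-ghost inequality [12]. Revealing random bits gradually in continuous time is used by Eldan and Gross [7], among others.

## 6. CONCLUSIONS AND FUTURE WORK

Along any sequence of symmetric networks, $\bar\pi\to0$ exactly when $\bar\kappa\to0$, and $\bar\pi\to1$ exactly when $\bar\kappa\to1$. For the average node, an uncertain size is thus the only obstacle to predicting a cascade. The worst average predictability is $(\log n)^{-\Theta(1)}$ under symmetry and $n^{-\Theta(1)}$ without it.

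We have not determined the power of the logarithm, which lies between 1 and 41. The constants in Theorem 2 are not optimized and are too weak for numerical use. We suspect that $\bar\pi=\Omega(1/\log n)$, which would match Theorem 1(b).

The results concern most nodes, and Example 1 shows that a highly influential node can be an exception. It would be useful to know when the seeds chosen by influence maximization avoid the exceptional set. We also do not know whether the equivalence persists when $p(u,v)$ and $p(v,u)$ are only within a constant factor of each other.

## APPENDIX

## A. DEFERRED PROOFS FROM SECTION 3

Both proofs use the process of Section 3.2, whose construction does not depend on Lemma 1. The *drift* of a process is the coefficient of $dt$ in Itô's formula. Write $R_v=x_v/h$ and $\nu_v=-\partial U_v$. We first compare the derivatives involved.

**Lemma 4.** *Until the process ends:*

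*(a) $\zeta\ge0$ and $\partial x_I\ge-\zeta x_I$;*

*(b) $0\le\nu_v\le\partial R_v$ and $\partial x_v\le\nu_v$;*

*(c) $-\zeta h\le\partial z_v\le0$ and $\partial M_{vv'}\le0$.*

*Proof.* All probabilities here are current ones. Let the moving edge join $K$ to $w$ and have probability $p<1$, and put $\lambda=1/(1-p)$. Forcing this edge open merges the clusters of $u$ and $w$. Since probabilities are affine in $p$, every event $\mathcal E$ satisfies
$$\partial\Pr[\mathcal E]=\lambda\big(\Pr[\text{forcing creates }\mathcal E]-\Pr[\text{forcing destroys }\mathcal E]\big).$$

(a) The event $u\nleftrightarrow g$ is never created. It is destroyed exactly when it holds and $w\leftrightarrow g$. So $\zeta=\lambda\Pr[w\leftrightarrow g\mid u\nleftrightarrow g]$.

The event defining $x_I$ is likewise destroyed exactly when it holds and $w\leftrightarrow g$. By the BHK inequality for $\{u\}$ and $\{g\}$, this has probability at most $x_I\Pr[w\leftrightarrow g\mid u\nleftrightarrow g]$.

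(b) Let $\mathcal F$ be the event that $v\leftrightarrow w$ and $v\nleftrightarrow\{u,g\}$. Then $\nu_v=\lambda\Pr[\mathcal F]$. The event defining $x_v$ is created exactly when $\mathcal F$ holds and $u\nleftrightarrow g$. This gives $\partial x_v\le\nu_v$.

Condition on any value of the cluster of $v$ for which $\mathcal F$ holds. The remaining edges have the law of the network with that cluster deleted, where $u\nleftrightarrow g$ has probability at least $h$. Combining this with the bound on destruction from (a),
$$h\,\partial R_v=\partial x_v+\zeta x_v\ge\lambda\Pr[\mathcal F,\ u\nleftrightarrow g]\ge h\nu_v .$$

(c) The events defining $z_v$ and $M_{vv'}$ are never created, since in each of them the cluster of $v$ avoids $u$ and so does not use the forced edge. The first is destroyed only if $u\nleftrightarrow g$ is destroyed. □

From now on we omit the subscript $v$. As $h$ and $x$ are affine in the moving probability, differentiating twice gives
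$$\operatorname{drift}(h\ln h)=\tfrac12h\zeta^2,\qquad\operatorname{drift}(xR)=h(\partial R)^2,\qquad\operatorname{drift}(xR^2)=3x(\partial R)^2.\tag{9}$$

### A.1 Proof of Lemma 1

Assume $h(0)>0$, since otherwise all terms vanish. At the end of the process $h\in\{0,1\}$, so the event $\{u\nleftrightarrow g,\ v\nleftrightarrow\{u,g\}\}$ has conditional probability $h(\infty)U(\infty)$. The product rule gives
$$\Delta(0)=\mathbb E[h(\infty)U(\infty)]-h(0)U(0)=\mathbb E\int h\zeta\nu\,dt .$$
Also $x(\infty)z(\infty)=0$, because $x(\infty)\in\{0,1\}$ and $x+z\le1$. By Lemma 4(b) and (c),
$$x(0)z(0)=\mathbb E\int(\partial x)(-\partial z)\,dt\le\mathbb E\int h\zeta\nu\,dt=\Delta(0).$$

For the upper bound, apply the first two identities of (9) until $h$ falls to $1/j$, and let $j\to\infty$. Since $h\ln h\le0$ and $0\le xR\le x$, monotone convergence gives
$$\mathbb E\int h\zeta^2\,dt\le-2h(0)\ln h(0)\le\frac2e,\qquad\mathbb E\int h(\partial R)^2\,dt\le x(0).$$
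By Lemma 4(b) and Cauchy–Schwarz,
$$\Delta(0)\le\mathbb E\int h\zeta\,\partial R\,dt\le\sqrt{2x(0)/e}\le\sqrt{x(0)}.\qquad\square$$

### A.2 Proof of Lemma 2

Up to time $T$ we have $h\ge\eta/4$ and $H\le\Lambda$. All the stopped processes below are therefore bounded.

(a) The probability in question equals $\mathbb E[h(T);T<\infty]$. The case $h(T)=\eta/4$ contributes at most $\eta/4$. The process $\sqrt h\,e^{H/8}$ has zero drift, so the other case contributes at most
$$\mathbb E\big[\sqrt{h(T)};\ H(T)=\Lambda\big]\le e^{-\Lambda/8}=\eta/4 .$$

(b) For $a>0$, let $\widetilde M=M_{vv'}+a$ and $\xi=-\partial M_{vv'}/\widetilde M$. Lemma 4(c) gives $\xi\ge0$. By Lemma 4(a),
$$\begin{aligned}
\operatorname{drift}\big(x_I\widetilde M^{1/2}\big)&=\widetilde M^{1/2}\Big(-\frac{x_I\xi^2}8-\frac{\xi\,\partial x_I}2\Big)\\
&\le x_I\widetilde M^{1/2}\Big(-\frac{\xi^2}8+\frac{\xi\zeta}2\Big)\le x_I\widetilde M^{1/2}\,\frac{\zeta^2}2 .
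\end{aligned}$$
Multiplying by $e^{-H/2}$ makes the drift nonpositive. Now let $a\to0$ and use bounded convergence.

(c) Let $\theta=\min(\sigma_v,T)$ and $D=\max(U-U(0),0)$. The function $\max(y,0)^2$ has a Lipschitz derivative, so Itô's formula applies to $xD^2$. By Lemma 4(a),
$$\operatorname{drift}(xD^2)\le x\nu^2-2D\nu\,\partial x\le x\nu^2+2xD\nu\zeta\le(1+\Lambda)x\nu^2+xD^2\zeta^2/\Lambda .$$
So $xD^2e^{-H/\Lambda}$ starts at zero and has drift at most $(1+\Lambda)x\nu^2$.

Up to time $\theta$ we have $e^{-H/\Lambda}\ge1/e$ and $R\le4\gamma/\eta=\eta^3/256$. Lemma 4(b) and the last identity of (9) give
$$\begin{aligned}
\mathbb E[x(\theta)D(\theta)^2]&\le e(1+\Lambda)\,\mathbb E\int_0^\theta x(\partial R)^2\,dt\\
&\le\frac e3(1+\Lambda)\,\mathbb E[x(\theta)R(\theta)^2]\le(1+\Lambda)\,2^{-16}\eta^6\,x(0).
\end{aligned}$$
On the event in (c) we have $\theta=\sigma_v$ and $D(\theta)>\eta/2$. The expectation there is therefore at most $(1+\Lambda)2^{-14}\eta^4x(0)$. Since $(1+\Lambda)\eta^2\le13$ for $\eta\in(0,1]$, this is at most $\eta^2x(0)/8$. □
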